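# Task length, label noise and labeling budgets in Bayesian transfer over VC classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior over a concept class can be learned from source tasks and transferred to a new task, but each source reveals its concept only through finitely many examples. Yang, Hanneke and Carbonell studied the estimation of an $\alpha$-Hölder prior over a class of VC dimension $d$. They asked how the minimax risk depends on the number $m$ of examples per task, and how a total of $N$ examples should be divided among tasks.

We settle the allocation problem. The optimal rate is $N^{-\alpha/(d+1+2\alpha)}$ up to constants, even if the learner chooses tasks and query points sequentially. Tasks of equal length attain it exactly when $m\asymp N^{1/(d+1+2\alpha)}$.

We also determine the minimax exponent for $T$ tasks of every length $m\ge d$ in two settings: arbitrary VC classes with noisy labels, and classes of bounded disagreement coefficient with clean labels. Short tasks pool through $Tm^{d}$ in the first setting and through $Tm^{2d}$ in the second. Noise also creates a plateau on which polynomially many additional tasks do not improve the rate. The main tool is an inversion inequality, with optimal exponent, for signed measures on a VC class.

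## 1 Introduction

In Bayesian transfer learning, the concepts behind related tasks are independent draws from an unknown prior (Baxter, 1997). An estimate of this prior in total variation is enough for transfer, because the expectation of any bounded loss on a new task is stable under small total-variation perturbations. The difficulty is that the source concepts are not observed. Many short tasks sample the prior well but say little about each concept, while a few long tasks do the opposite. Anyone collecting source data has to choose between the two.

Yang, Hanneke and Carbonell (2013) showed that $d$ examples per task identify a prior over a class of VC dimension $d$, and that fewer need not. Yang, Hanneke and Carbonell (2015) studied rates for $\alpha$-Hölder densities with exactly $d$ clean examples in each of $T$ tasks. Their upper and lower bounds are
$$
\widetilde O\Bigl(T^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2d+2)}}\Bigr)
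\qquad\text{and}\qquad
\Omega\Bigl(T^{-\frac{\alpha}{2d+2\alpha}}\Bigr).
$$
They also noted the lower bound $T^{-\alpha/(d+2\alpha)}$ for fully observed concepts. Besides the tightness of these bounds, they left three questions open. How does the risk vary with the task length $m$? Which $m$ is best for a given total $mT$? What is the optimal rate when $N$ examples may be taken from any number of tasks?

Two neighboring literatures are relevant. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) analyze the trade-off between group size and number of groups for a population of coin biases, where the latent variable is one-dimensional. Population recovery concerns a distribution on binary strings seen through erasures or bit flips (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015; De, Saks and Tang, 2016). In those three papers the channel is fixed and complexity is measured by support size. Here the observed fraction of a concept tends to zero, and the exponent has to be determined by the VC dimension.

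Our contributions are threefold. First, we answer both allocation questions up to constant factors, with a lower bound that covers sequential allocation and membership queries. Second, for noisy labels we find the minimax exponent for every task length and the worst VC class. There are three regimes, and in two of them, away from the first transition, the rate is exact up to constants. Third, for clean labels we find the exact order of the task length at which the risk saturates, and the full dependence on $m$ under a bounded disagreement coefficient. One case remains open: the exact exponent for clean labels, intermediate $m$ and unbounded disagreement coefficient.

Section 2 fixes the model. Section 3 states the inversion inequality. Section 4 treats the dependence on task length, and Section 5 treats the budget. All proofs are in the appendices.

## 2 Preliminaries and problem setup

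### 2.1 Notation

Write $[n]=\{1,\dots,n\}$. For $y\in\{-1,1\}^n$ and $S\subseteq[n]$, let $y_S$ be the restriction of $y$ to $S$ and let $y^S=\prod_{i\in S}y_i$. For $g:\{-1,1\}^n\to\mathbb R$, put
$$
\|g\|_1=\sum_y|g(y)|,\qquad \widehat g(S)=\sum_y g(y)\,y^S,\qquad \|g\|_{(d)}=\max_{|S|\le d}|\widehat g(S)|.
$$
The marginal of $g$ on $W\subseteq[n]$ is $g_W(u)=\sum_{y:\,y_W=u}g(y)$, and $g(E)=\sum_{y\in E}g(y)$ for a set $E$. The projection of $A\subseteq\{-1,1\}^n$ onto $W$ is $A_W$. An *edge* of $A$ is a pair of its points that differ in exactly one coordinate.

The relations $\lesssim$ and $\asymp$ hide constants that may depend on $d,\alpha,L,\mu$ and on parameters declared fixed. The constants never depend on $T,m,n,N$ or on the particular instance.

### 2.2 Estimating a prior from source tasks

An *instance* consists of a class $\mathcal C$ of functions $\mathcal X\to\{-1,1\}$ of VC dimension at most $d\ge1$, a distribution $\mathcal D$ on $\mathcal X$, and a reference probability measure $\pi_0$ on $\mathcal C$. As in Yang, Hanneke and Carbonell (2015), the instance is known to the estimator. We make the usual measurability assumptions of VC theory.

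Let $\rho(h,h')=\mathcal D(h\neq h')$, and fix $L>0$ and $\alpha\in(0,1]$. The unknown prior is $\pi_f=f\pi_0$, where the density $f$ satisfies
$$
|f(h)-f(h')|\le L\rho(h,h')^\alpha .
$$
Since $\rho\le1$ and $f$ has mean one, $f\le1+L$.

Each task has a concept $h\sim\pi_f$, drawn independently of the other tasks. An example from the task is a pair $(X,Y)$ with $X\sim\mathcal D$ and $Y=h(X)\xi$. The signs $\xi$ are independent of each other and of everything else, and have known mean $\mu\in(0,1]$. Labels are *clean* if $\mu=1$ and *noisy* if $\mu<1$.

For $T$ tasks with $m\ge d$ examples each, define
$$
R_\mu(T,m)=\sup_{(\mathcal C,\mathcal D,\pi_0)}\ \inf_{\widehat f}\ \sup_f\ \mathbb E\|\widehat f-f\|_{L^1(\pi_0)} .
$$
Requiring $\widehat f$ to be a Hölder density changes this by at most a factor of two. Noise can be simulated, so $R_1\le R_\mu$. The rate for fully observed concepts is denoted by
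$$
a_T=T^{-\alpha/(d+2\alpha)} .
$$

The *disagreement coefficient* of an instance (Hanneke, 2007) is
$$
\sup_{h\in\mathcal C,\ t>0}\ t^{-1}\,\mathcal D\{x:\ h'(x)\ne h(x)\text{ for some }h'\in\mathcal C\text{ with }\rho(h,h')\le t\}.
$$
We write $R_1^\theta$ for the clean-label risk restricted to instances whose coefficient is at most $\theta$.

### 2.3 Classical facts about VC classes

We use the following results for classes of VC dimension at most $d$.

- **(F1)** A set $A\subseteq\{-1,1\}^n$ has at most $(n+1)^d$ points (Sauer, 1972) and at most $d|A|$ edges (Haussler, Littlestone and Warmuth, 1994).
- **(F2)** For $\varepsilon\in(0,1]$, the class has an $\varepsilon$-cover in $\rho$ of size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler, 1995).
- **(F3)** From $m$ examples one can construct a classifier $\widehat h$ with $\sup_h\mathbb E\rho(\widehat h,h)\lesssim1/m$ for clean labels (Haussler, Littlestone and Warmuth, 1994). For noisy labels the corresponding bound is $\log(2m)/m$ (Massart and Nédélec, 2006).
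- **(F4)** With probability at least $1-\delta$, any two concepts that agree on $m$ independent points from $\mathcal D$ are at distance $\lesssim\log(2m/\delta)/m$ (Blumer et al., 1989).

The next lemma collects two known consequences of (F1); see Haussler, Kearns and Schapire (1994) and Haussler (1995).

**Lemma 1 (Weighted edges and cell diameters).**

(i) If $A\subseteq\{-1,1\}^n$ has VC dimension at most $d$ and $w:A\to[0,\infty)$, then
$$
\sum_{\text{edges }\{u,u'\}}\min\{w(u),w(u')\}\le d\sum_{u\in A}w(u).
$$

(ii) Draw $h\sim\pi_0$ and $n$ independent points from $\mathcal D$. Draw $h'$ from $\pi_0$ conditioned to agree with $h$ on these points. Then $\mathbb E\rho(h,h')\le2d/(n+1)$.

A short proof is included in Appendix A.1.

## 3 Stable inversion of low-order moments

Polynomials of degree $d$ span all functions on a set of VC dimension $d$ (Frankl and Pach, 1983; Smolensky, 1997). A signed measure on such a set is therefore determined by its moments of order at most $d$. Rates of estimation require a quantitative form of this fact. Deleting one coordinate at a time gives a first bound.

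**Lemma 2 (A polynomial inversion bound).** If $g:\{-1,1\}^n\to\mathbb R$ is supported on a set of VC dimension at most $d$, then
$$
\|g\|_1\lesssim(1+n)^{2d}\,\|g\|_{(d)} .
$$

See Appendix A.2 for the proof. The exponent is $2d$ because a deletion can merge two cells of opposite sign and destroy the mass of both. To halve it, we let a merged cell keep the deleted coordinate at a small multiplicative price, and we sum a concave power of the resulting values. Isolating mass by a short conjunction is related to the partial identification method of Wigderson and Yehudayoff (2012).

**Theorem 1 (Inversion with the optimal exponent).** Fix $\eta>0$. Under the assumption of Lemma 2,
$$
\|g\|_1\lesssim(1+n)^{d+\eta}\,\|g\|_{(d)} .
$$
The inequality fails for every exponent smaller than $d$.

Appendix A.3 gives the proof.

## 4 Minimax rates as a function of task length

### 4.1 Estimation from long and short tasks

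When tasks are long, each concept can be learned separately and the results can be smoothed.

**Proposition 1 (Long tasks).** For all $T$ and $m$,
$$
R_1(T,m)\lesssim m^{-\alpha}+a_T,\qquad
R_\mu(T,m)\lesssim\Bigl(\frac{\log 2m}{m}\Bigr)^{\alpha}+a_T .
$$

This is proved in Appendix B.1. To resolve the prior at a scale $1/n$ finer than $1/m$, we embed the inputs of each task in a larger unlabeled sample of size $n$. We then estimate, without bias, the prior mass of each label pattern on that sample. Theorem 1 controls the total standard deviation of these estimates.

**Proposition 2 (Short tasks).** Fix $\eta\in(0,1]$ and $\theta\ge1$. For every integer $n\ge m$,
$$
R_\mu(T,m)\lesssim n^{-\alpha}+n^{2\eta}\Bigl(\frac{n^{3d}}{Tm^{d}}\Bigr)^{1/2},
\qquad
R_1^\theta(T,m)\lesssim n^{-\alpha}+n^{2\eta}\Bigl(\frac{n^{3d}}{Tm^{2d}}\Bigr)^{1/2}.
$$

Appendix B.2 constructs the estimator and proves both bounds. The smoothing bias $n^{-\alpha}$ is not amplified by the inversion.

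### 4.2 The information carried by one task

For $\mu<1$, put $\kappa=4\mu^2/(1-\mu^2)$.

**Proposition 3 (Lower bounds at resolution $1/n$).** Fix $K>0$, and let $n$ be a positive multiple of $6$.

(a) If $Tn^{-d-2\alpha}\le K$, then $R_1^{2d}(T,m)\gtrsim n^{-\alpha}$.

(b) If $n\ge m$ and $Tn^{-d-2\alpha}(m/n)^{2d}\log^d(en/m)\le K$, then $R_1^{2d}(T,m)\gtrsim n^{-\alpha}$.

(c) If $\mu<1$ and $Tn^{-2d-2\alpha}(m/n)^{d}e^{2d\kappa m/n}\le K$, then $R_\mu(T,m)\gtrsim n^{-\alpha}$.

The proof is in Appendix B.3. Part (c) has an extra factor $n^{-d}$ compared with (a). In its construction, noise produces many false positives at rarely positive points, and the true positives become recognizable only when $m$ reaches order $n\log n$.

### 4.3 Main minimax results

**Theorem 2 (Three regimes under label noise).** Fix $\mu\in(0,1)$ and $\eta,\delta>0$.

(i) If $m\le T^{1/(2d+2\alpha)}$, then
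$$
(Tm^d)^{-\frac{\alpha}{3d+2\alpha}}\lesssim R_\mu(T,m)\lesssim T^\eta\,(Tm^d)^{-\frac{\alpha}{3d+2\alpha}} .
$$

(ii) If $m\ge T^{1/(2d+2\alpha)}$, then
$$
m^{-\alpha}+a_T\lesssim R_\mu(T,m)\lesssim\Bigl(\frac{\log2m}{m}\Bigr)^\alpha+a_T .
$$

(iii) If $T\le m^{2d+2\alpha-\delta}$, then
$$
R_\mu(T,m)\asymp\Bigl(\frac{\log2m}{m}\Bigr)^\alpha+a_T .
$$

See Appendix B.4 for the proof. Up to subpolynomial factors, the theorem reads as follows.

| Task length | Minimax risk |
|---|---|
| $m\le T^{1/(2d+2\alpha)}$ | $(Tm^d)^{-\alpha/(3d+2\alpha)}$ |
| $T^{1/(2d+2\alpha)}\le m\le T^{1/(d+2\alpha)}$ | $m^{-\alpha}$ |
| $m\ge T^{1/(d+2\alpha)}$ | $T^{-\alpha/(d+2\alpha)}$ |

The middle row is a plateau. By (iii), raising the number of tasks from $m^{d+2\alpha}$ to $m^{2d+2\alpha-\delta}$ changes the worst-case risk by only a constant factor.

**Theorem 3 (Clean labels).** Fix $b\in(0,2d)$, $\eta>0$ and $\theta\ge2d$.

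(i) For all $T$ and $m$,
$$
(Tm^b)^{-\frac{\alpha}{d+b+2\alpha}}+a_T\lesssim R_1^\theta(T,m)\le R_1(T,m)\lesssim m^{-\alpha}+a_T .
$$
In particular, $R_1(T,m)\asymp a_T$ if and only if $m\gtrsim T^{1/(d+2\alpha)}$.

(ii) If $m\le T^{1/(d+2\alpha)}$, then
$$
T^{-\eta}\,(Tm^{2d})^{-\frac{\alpha}{3d+2\alpha}}\lesssim R_1^\theta(T,m)\lesssim T^{\eta}\,(Tm^{2d})^{-\frac{\alpha}{3d+2\alpha}} .
$$

Appendix B.5 gives the proof. Part (i) covers all VC classes, whereas the upper bound in (ii) uses the disagreement coefficient. Without that assumption, $R_1$ lies between the lower bound in Theorem 3 and the upper bound in Theorem 2. These have the same exponent when $m=T^{o(1)}$ and when $m\ge T^{1/(d+2\alpha)}$. We do not close the gap in between.

## 5 Optimal allocation of a labeling budget

A *sequential protocol* obtains $N$ labels one at a time. At each step it chooses an old or a new task, using all earlier observations and its own randomness. It then requests either a random example from that task or the label of a point of its choice. Let $R^{\rm seq}(N)$ be the clean-label minimax risk when the infimum also ranges over sequential protocols, and put
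$$
m_N=N^{1/(d+1+2\alpha)} .
$$

**Theorem 4 (Optimal rate and optimal task length).** The following hold for all sufficiently large $N$.

(i) The optimal rate is
$$
R^{\rm seq}(N)\asymp\min_{d\le m\le N}R_1(\lfloor N/m\rfloor,m)\asymp N^{-\frac{\alpha}{d+1+2\alpha}} .
$$

(ii) A design with $\lfloor N/m\rfloor$ tasks of $m$ clean random examples attains this rate if and only if $m\asymp m_N$.

(iii) For fixed $\mu<1$,
$$
\min_{d\le m\le N}R_\mu(\lfloor N/m\rfloor,m)\asymp\Bigl(\frac{\log N}{N}\Bigr)^{\frac{\alpha}{d+1+2\alpha}} .
$$

The proof occupies Appendix C. The theorem assumes nothing beyond the VC dimension and loses no logarithmic or subpolynomial factor. Paying for labels rather than for concepts raises the effective dimension from $d$ to $d+1$. This is a worst-case statement, so queries may still help for a particular class. We make no claim about computational efficiency.

## References

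- J. Baxter (1997). A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning* 28.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- A. De, M. Saks and S. Tang (2016). Noisy population recovery in polynomial time. *FOCS*.
- P. Frankl and J. Pach (1983). On the number of sets in a null $t$-design. *European J. Combin.* 4.
- P. Groeneboom and J. Wellner (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.
- S. Hanneke (2007). A bound on the label complexity of agnostic active learning. *ICML*.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- D. Haussler, M. Kearns and R. Schapire (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.
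- D. Haussler, N. Littlestone and M. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.
- S. Lovett and J. Zhang (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*.
- P. Massart and É. Nédélec (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.
- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory A* 13.
- R. Smolensky (1997). Well-known bound for the VC-dimension made easy. *Comput. Complexity* 6.
- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- A. Wigderson and A. Yehudayoff (2012). Population recovery and partial identification. *FOCS*.
- L. Yang, S. Hanneke and J. Carbonell (2013). A theory of transfer learning with applications to active learning. *Machine Learning* 90.
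- L. Yang, S. Hanneke and J. Carbonell (2015). Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *ALT*; arXiv:1505.05231.

## A Proofs of the inversion inequalities

### A.1 Proof of Lemma 1

For (i), apply the edge bound in (F1) to the set $\{u:w(u)>t\}$ and integrate over $t>0$.

For (ii), draw one more point from $\mathcal D$. Then $\mathbb E\rho(h,h')$ is the probability that $h$ and $h'$ disagree at this point. Let $p_u$ be the $\pi_0$-mass of the label pattern $u$ on the $n+1$ points, and keep only patterns with $p_u>0$. By exchangeability of the points,
$$
\mathbb E\rho(h,h')=\frac1{n+1}\,\mathbb E\sum_{\text{edges }\{u,u'\}}\frac{2p_up_{u'}}{p_u+p_{u'}} .
$$
Each summand is at most $2\min\{p_u,p_{u'}\}$, so (i) applies. ∎

### A.2 Proof of Lemma 2

Let $A$ contain the support of $g$ and have VC dimension at most $d$. Every projection $A_W$ also has VC dimension at most $d$.

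Deleting $i\in W$ merges the endpoints of each edge of $A_W$ in direction $i$. One such merge lowers the norm by at most $2\min\{|g_W(u)|,|g_W(u')|\}$. By Lemma 1(i),
$$
\sum_{i\in W}\bigl(\|g_W\|_1-\|g_{W\setminus\{i\}}\|_1\bigr)\le2d\,\|g_W\|_1 .
$$
Hence some deletion retains at least a fraction $1-2d/|W|$ of the norm. For $n>2d$ we have $\prod_{j=2d+1}^n(1-2d/j)^{-1}=\binom n{2d}$. There is therefore a set $W$ of size $\min\{n,2d\}$ with
$$
\|g\|_1\le(1+n)^{2d}\|g_W\|_1 .
$$

If $S\subseteq W$ and $|S|>d$, some pattern $y$ is missing from $A_S$. Fourier inversion gives
$$
0=g_S(y)=2^{-|S|}\sum_{S'\subseteq S}y^{S'}\widehat g(S'),
$$
and so $|\widehat g(S)|\le\sum_{S'\subsetneq S}|\widehat g(S')|$. Induction on $|S|\le2d$ shows that $|\widehat g(S)|\lesssim\|g\|_{(d)}$ for all $S\subseteq W$. Finally, $\|g_W\|_1\le\sum_{S\subseteq W}|\widehat g(S)|\lesssim\|g\|_{(d)}$. ∎

### A.3 Proof of Theorem 1

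By Lemma 2 we may assume $n>2d$. Choose $s\in(0,1)$ close to one and then $\lambda\in(0,1)$ small, so that
$$
\beta:=d(1+\lambda^{1-s})\quad\text{satisfies}\quad\beta/s\le d+\eta .
$$
Note that $\beta<2d$. For a subcube $Q$ of $\{-1,1\}^n$, let $\ell(Q)$ be the number of coordinates it fixes. For $W\subseteq[n]$ and $u\in A_W$, define
$$
v_W(u)=\max_Q\ (1-\lambda)^{\ell(Q)}\,\bigl|g(\{y:y_W=u\}\cap Q)\bigr|,
\qquad
\Psi(W)=\sum_{u\in A_W}v_W(u)^s .
$$
Since $v_{[n]}=|g|$ and $s<1$, we have $\|g\|_1^s\le\Psi([n])$.

*One deletion.* Delete $i\in W$. If $u$ has no neighbor in $A_W$ in direction $i$, its cell contains the same points of $A$ before and after the deletion, so its value is unchanged.

Otherwise, let $u,u'$ be neighbors with values $a\ge a'$, and let $v$ be the value of the merged cell. If $a=0$, the merge does not decrease $\Psi$, so assume $a>0$. Let $Q$ attain $a$.

- Using $Q$ for the merged cell gives $v\ge a-a'$, by the triangle inequality.
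- Using $Q\cap\{y_i=u_i\}$ gives $v\ge(1-\lambda)a$.

Thus $v\ge a(1-x)$, where
$$
x=\min\{\lambda,a'/a\}\le\lambda^{1-s}(a'/a)^s .
$$
Since $(1-x)^s\ge1-x$, it follows that
$$
a^s+(a')^s-v^s\le(a')^s+a^sx\le(1+\lambda^{1-s})(a')^s .
$$
Lemma 1(i), with weights $v_W^s$, now gives
$$
\sum_{i\in W}\bigl(\Psi(W)-\Psi(W\setminus\{i\})\bigr)\le\beta\,\Psi(W).
$$

*Iteration.* Repeatedly make the best deletion until $|W|=2d$. Because $-\log(1-\beta/j)\le\beta/(j-2d)$ for $j>2d$,
$$
\Psi([n])\le\prod_{j=2d+1}^n\Bigl(1-\frac\beta j\Bigr)^{-1}\Psi(W)\le(en)^\beta\,\Psi(W).
$$

*The remaining cells.* A nonempty set $\{y_W=u\}\cap Q$ is a subcube fixing at most $2d+\ell(Q)$ coordinates. Its mass is one value of the marginal of $g$ on those coordinates. Lemma 2, applied to that marginal, yields
$$
v_W(u)\lesssim\sup_{\ell\ge0}\,(1-\lambda)^\ell(1+2d+\ell)^{2d}\,\|g\|_{(d)}\lesssim\|g\|_{(d)} .
$$
There are at most $4^d$ cells, so $\|g\|_1\lesssim n^{\beta/s}\|g\|_{(d)}$, as required.

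*Optimality.* Let $k$ be even. Encode $a\in[k]^d$ by the vector on $[d]\times[k]$ that equals $+1$ exactly at the points $(j,a_j)$. These vectors form a class of VC dimension $d$ on $dk$ coordinates. Put $g(a)=\prod_j(-1)^{a_j}$, so that $\|g\|_1=k^d$.

Each moment of $g$ factors over the rows $j$, and it vanishes unless $S$ meets every row. If $S$ has one point in each row, the moment has absolute value $2^d$. Hence $\|g\|_{(d)}=2^d$. ∎

## B Proofs of the minimax rates

### B.1 Proof of Proposition 1

Let $\varepsilon$ be the larger of $T^{-1/(d+2\alpha)}$ and the error bound in (F3). We may assume $\varepsilon\le1$, since the estimate $\widehat f=1$ has risk at most $2$.

Take an $\varepsilon$-cover $h_1,\dots,h_M$ with $M\lesssim\varepsilon^{-d}$. For each task, compute $\widehat h$ and let $h_J$ be a nearest element of the cover. Then
$$
\mathbb E\rho(h,h_J)\le2\,\mathbb E\rho(h,\widehat h)+\varepsilon\le3\varepsilon .
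$$

Put $P(j\mid h)=\mathbb P(J=j\mid h)$ and $p_j=\int P(j\mid h)\,d\pi_0(h)$, and discard indices with $p_j=0$. Let $\widehat p_j$ be the observed frequency of $j$ among the tasks, and set
$$
\widehat f(h)=\sum_jP(j\mid h)\,\widehat p_j/p_j .
$$
Then $\mathbb E\widehat f(h)=\mathbb E[f(h')\mid h]$, where $J\sim P(\cdot\mid h)$ and $h'$ is drawn from the $\pi_0$-posterior given $J$. For $h\sim\pi_0$, the pairs $(h,J)$ and $(h',J)$ have the same law, so $\mathbb E\rho(h,h')\le6\varepsilon$. By Jensen's inequality, the integrated bias is at most $L(6\varepsilon)^\alpha$.

The integrated stochastic error is at most
$$
\sum_j\mathbb E|\widehat p_j-\mathbb E\widehat p_j|\le\sqrt{M/T}\lesssim\varepsilon^\alpha .\qquad∎
$$

### B.2 Proof of Proposition 2

For the first bound put $m_0=0$. For the second, where labels are clean, put $m_0=\lfloor m/2\rfloor$. There we may assume $m\ge2d$, since otherwise the first bound suffices. In both cases $m_1=m-m_0\ge\max\{d,m/2\}$.

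*The enlarged sample.* For each task, let $V$ be its first $m_0$ inputs. Choose a uniformly random set $I\subseteq[n]$ of size $m_1$, and place the remaining examples in the positions $I$. Fill the other positions with fresh unlabeled points from $\mathcal D$, and call the resulting inputs $U\in\mathcal X^n$.

The design $\omega=(V,U)$ is an i.i.d. sample, independent of $I$ and of the concept. Let $Z$ consist of $I$ and all observed labels. It takes finitely many values.

Fix $\omega$. Partition $\mathcal C$ into *blocks* $B$ according to the labels on $V$, and into *cells* $u$ according to the labels on $(V,U)$. Discard cells of $\pi_0$-mass zero. When $m_0=0$ there is a single block.

Let $J_B\subseteq[n]$ be the set of positions where the cells of $B$ do not all agree. The cells of $B$ have distinct patterns on $J_B$, and these patterns have VC dimension at most $d$. The law of $Z$ depends on the concept only through its cell.

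*Unbiased estimates of cell masses.* Let $\|\cdot\|_\omega$ be the $L^2$ norm under the law of $Z$ given $\omega$, with prior $\pi_0$. Say that a statistic $\psi(Z)$ *represents* a function $\varphi$ on cells if $\mathbb E[\psi\mid\omega,h\in u]=\varphi(u)$ for every cell $u$.

For $S\subseteq J_B$ with $|S|\le d$, the function $u\mapsto\mathbf 1\{u\subseteq B\}\,u^S$ is represented by
$$
\psi_{B,S}=\frac{\mathbf 1\{h\in B\}\,\mathbf 1\{S\subseteq I\}}{\mu^{|S|}\,\mathbb P(S\subseteq I)}\prod_{i\in S}Y_i .
$$
The indicator of $B$ is observable, because either there is one block or the labels are clean. Since $m_1\ge d$, we have $\mathbb P(S\subseteq I)\ge(m_1/(dn))^d$. Hence
$$
\|\psi_{B,S}\|_\omega^2\lesssim\pi_0(B)\,(n/m)^d. \tag{1}
$$

By Lemma 2, these functions span all functions on cells. Every $\varphi$ therefore has a representative of minimum norm. It is given by a pseudoinverse, so it is linear in $\varphi$ and measurable in $\omega$.

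Let $\psi_u$ be the minimum-norm representative of the indicator of $u$. Let $(G_u)$ be a centered Gaussian vector with covariances $\langle\psi_u,\psi_{u'}\rangle_\omega$. By linearity, the variance of $\sum_u\varphi(u)G_u$ is the least squared norm of a representative of $\varphi$. In particular, the variance of $\sum_{u\subseteq B}u^SG_u$ satisfies the bound (1).

Apply Theorem 1 to $G$ within $B$. There are at most $(n+1)^d$ sets $S$, so the Gaussian maximal inequality gives
$$
\sum_{u\subseteq B}\|\psi_u\|_\omega=\sqrt{\tfrac\pi2}\,\mathbb E\sum_{u\subseteq B}|G_u|
\lesssim(1+|J_B|)^{d+\eta}\sqrt{\pi_0(B)\,(n/m)^d\log 2n}. \tag{2}
$$

*The estimator.* Let $u(\omega,h)$ be the cell of $h$. It has positive mass for almost every pair $(\omega,h)$ with $h\sim\pi_0$. Define
$$
\tau(\omega,h)=\frac{\|\psi_{u(\omega,h)}\|_\omega}{\pi_0(u(\omega,h))},\qquad
\bar\tau(h)=\mathbb E_\omega\tau(\omega,h),\qquad
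E_h=\{\omega:\tau(\omega,h)\le2\bar\tau(h)\}.
$$
Markov's inequality gives $\mathbb P(E_h)\ge1/2$. These quantities depend only on the known instance and on $\mu$. Using the designs $\omega_t$ and observations $Z_t$ of the $T$ tasks, set
$$
\widehat f(h)=\frac1T\sum_{t=1}^T\frac{\mathbf 1\{\omega_t\in E_h\}}{\mathbb P(E_h)}\cdot
\frac{\psi_{u(\omega_t,h)}(Z_t)}{\pi_0(u(\omega_t,h))}.
$$

Given $\omega_t$, the last fraction has mean equal to the $\pi_0$-average of $f$ over the cell of $h$. Lemma 1(ii) and Jensen's inequality therefore bound the integrated bias by $2L(2d/n)^\alpha$.

Since $f\le1+L$, each summand has second moment at most $8(1+L)\bar\tau(h)^2$. Consequently,
$$
\mathbb E\|\widehat f-f\|_{L^1(\pi_0)}\lesssim n^{-\alpha}+\frac{\Lambda}{\sqrt T},
\qquad
\Lambda=\int\bar\tau\,d\pi_0=\mathbb E_\omega\sum_u\|\psi_u\|_\omega . \tag{3}
$$

*The first bound.* There is one block and $|J_B|\le n$. Thus (2) gives $\Lambda\lesssim n^{d+2\eta}(n/m)^{d/2}$.

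*The second bound.* Put $\delta_n=(2n)^{-d-1}$. By (F4), with probability at least $1-\delta_n$ every block has diameter $\lesssim\log(2n)/m$. The region where the members of a block disagree then has $\mathcal D$-mass $\lesssim\theta\log(2n)/m$.

There are at most $(m+1)^d$ blocks, and $U$ is independent of $V$. A Chernoff bound and a union bound show that
$$
\max_B|J_B|\lesssim(n/m)\log 2n
$$
outside an event of total probability at most $2\delta_n$. On that event we use $|J_B|\le n$ and $\delta_n(1+n)^{d+\eta}\le1$. Cauchy–Schwarz gives $\sum_B\sqrt{\pi_0(B)}\le(m+1)^{d/2}$. Summing (2) over the blocks, we obtain
$$
\Lambda\lesssim n^{2\eta}(n/m)^{3d/2}m^{d/2}.
$$
Substituting the two bounds on $\Lambda$ into (3) completes the proof. ∎

### B.3 Proof of Proposition 3

*Reduction to testing.* We use Assouad's argument. Let $\phi_1,\dots,\phi_M$ have disjoint supports, with $|\phi_k|\le1$, $\int\phi_k\,d\pi_0=0$ and $\int|\phi_k|\,d\pi_0=c_0/M$. For $\sigma\in\{-1,1\}^M$ put
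$$
f_\sigma=1+\gamma\sum_k\sigma_k\phi_k,\qquad\gamma=\gamma_0n^{-\alpha}\le\tfrac12,
$$
where $\gamma_0$ is a small constant.

Let $P_\sigma$ be the law of all data, and let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped. On the support of $\phi_k$, the densities $f_\sigma$ and $f_{\sigma^k}$ are at $L^1$ distance $2\gamma c_0/M$. The average risk of any estimator is thus at least
$$
\gamma c_0\bigl(1-\operatorname{avg}_{\sigma,k}\mathrm{TV}(P_\sigma,P_{\sigma^k})\bigr).
$$
By the inequalities of Pinsker and Jensen, this is at least $\gamma c_0/2$ whenever
$$
\operatorname{avg}_{\sigma,k}\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le\tfrac12. \tag{4}
$$

Let $Z$ be the data of one task, and let $\mathbb E_0$ refer to the prior $\pi_0$. Bounding KL by $\chi^2$ and using $f_{\sigma^k}\ge1/2$, we get
$$
\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le8T\gamma^2\,\mathbb E_0\bigl[(\mathbb E_0[\phi_k\mid Z])^2\bigr]. \tag{5}
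$$

In both constructions below, $\mathcal X$ consists of $d$ rows and $\mathcal D$ is uniform. We give the estimator $m$ independent examples from every row of each task, from which it can simulate the original data. Both $\pi_0$ and $\phi_k$ factor over the rows. The expectation in (5) is then a product of $d$ one-row quantities, each denoted by $\Delta$.

*Parts (a) and (b).* Let $\mathcal X=[d]\times[0,1]$. For $a\in[0,1]^d$, let $h_a(j,x)=+1$ exactly when $x\ge a_j$, and let $\pi_0$ be uniform. The VC dimension is $d$, and $\rho(h_a,h_{a'})=\|a-a'\|_1/d$. The disagreement coefficient is at most $2d$.

Divide $[1/3,2/3]$ into $n/3$ intervals of length $1/n$. On each interval, take one full period of a sine wave of amplitude one, extended by zero. Let the $\phi_k$ be the $d$-fold products of these functions. Then $M=(n/3)^d$ and $c_0=(2/(3\pi))^d$. Between concepts at distance $\rho$, the function $\sum_k\sigma_k\phi_k$ changes by at most
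$$
\min\{2,2\pi dn\rho\}\le2\pi d\,(n\rho)^\alpha .
$$
So every $f_\sigma$ is admissible when $\gamma_0$ is small.

Let $\phi$ be one sine factor, supported on the interval $H$. Jensen's inequality gives $\Delta\le\int\phi^2\le1/n$. With (4) and (5), this proves (a) for small $\gamma_0$.

For (b), the row data are interval censored, as in Groeneboom and Wellner (1992). The sample points cut $[0,1]$ into spacings $F$, and
$$
\Delta=\mathbb E\sum_F\frac1{|F|}\Bigl(\int_F\phi\Bigr)^2 .
$$
A spacing contributes only if one of its endpoints is a sample point in $H$. Its contribution is at most $w(|F|)$, where $w(t)=\min\{t,(n^2t)^{-1}\}$.

Condition on one sample point in $H$. Each adjacent spacing either reaches the boundary and has length at least $1/3$, or has a length whose density is at most $m$. Its expected contribution is therefore at most
$$
\frac3{n^2}+m\int_0^{1/m}w(t)\,dt+\sup_{t\ge1/m}w(t)\le\frac m{n^2}\Bigl(5+\log\frac nm\Bigr).
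$$
The expected number of sample points in $H$ is $m/n$. Hence $\Delta\lesssim n^{-1}(m/n)^2\log(en/m)$, and (b) follows from (4) and (5).

*Part (c).* We use a product form of the parity construction of Yang, Hanneke and Carbonell (2015). Let $\mathcal X=[d]\times[n]$. For $a\in[n]^d$, let $h_a(j,i)=+1$ exactly when $i=a_j$, and let $\pi_0$ be uniform. The VC dimension is $d$. For $k\in[n/2]^d$ put
$$
\phi_k(a)=\prod_{j=1}^d\bigl(\mathbf 1\{a_j=2k_j\}-\mathbf 1\{a_j=2k_j-1\}\bigr). \tag{6}
$$
Here $M=(n/2)^d$ and $c_0=1$. Distinct concepts are at distance at least $2/(dn)$, so every $f_\sigma$ is admissible when $\gamma_0$ is small.

Consider one row. Let $P_-$ be the law of its data when every true label is $-1$. Let $w_i$ be the likelihood ratio of the hypothesis $a_j=i$ against $P_-$. Under $\pi_0$, the data have density $n^{-1}\sum_iw_i$ with respect to $P_-$. By symmetry among the points,
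$$
\Delta=\frac1n\,\mathbb E_-\frac{(w_1-w_2)^2}{\sum_iw_i}
\le\frac1{n(n-2)}\,\mathbb E_-\frac{(w_1-w_2)^2}{w_3}.
$$
The inequality uses $(\sum_iw_i)^{-1}\le(n-2)^{-2}\sum_{i\ge3}w_i^{-1}$.

The likelihood ratio $r$ of a single noisy label satisfies $\mathbb E_-r=1$ and $\mathbb E_-r^2=\mathbb E_-r^{-1}=1+\kappa$. Since the $m$ examples are independent,
$$
\mathbb E_-\frac{(w_1-w_2)^2}{w_3}
=2\Bigl[\Bigl(1+\frac{2\kappa}n\Bigr)^m-\Bigl(1+\frac\kappa n\Bigr)^m\Bigr]
\le\frac{2\kappa m}n\,e^{2\kappa m/n}.
$$
Thus $\Delta\lesssim n^{-2}(m/n)e^{2\kappa m/n}$. Taking $\gamma_0$ small in (4) and (5) proves (c). ∎

### B.4 Proof of Theorem 2

For $x\ge1$, let $\langle x\rangle\in[x,7x]$ be the least multiple of $6$ that is at least $x$. Proposition 3(a) with $n=\langle T^{1/(d+2\alpha)}\rangle$ gives
$$
R_\mu\ge R_1\ge R_1^{2d}\gtrsim a_T. \tag{7}
$$
Proposition 3(c) with $n=\langle\max\{m,(Tm^d)^{1/(3d+2\alpha)}\}\rangle$ gives
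$$
R_\mu(T,m)\gtrsim\min\bigl\{m^{-\alpha},(Tm^d)^{-\alpha/(3d+2\alpha)}\bigr\}.
$$
The second term attains the minimum exactly when $m\le T^{1/(2d+2\alpha)}$. This proves the lower bounds in (i) and (ii).

For the upper bound in (i), use Proposition 2 with $\min\{\eta,1\}/2$ in place of $\eta$ and with $n=\lceil(Tm^d)^{1/(3d+2\alpha)}\rceil$. This value lies in $[m,T]$. The upper bounds in (ii) and (iii) are Proposition 1.

For the lower bound in (iii), put $C_0=\max\{1,4d\kappa/\delta\}$ and $n=\langle C_0m/\log2m\rangle$. Then $e^{2d\kappa m/n}\le(2m)^{\delta/2}$, and
$$
Tn^{-2d-2\alpha}(m/n)^de^{2d\kappa m/n}\lesssim m^{-\delta/2}(\log2m)^{3d+2\alpha}\lesssim1 .
$$
Proposition 3(c) and (7) complete the proof. ∎

### B.5 Proof of Theorem 3

Put $m_T=T^{1/(d+2\alpha)}$, and note that
$$
(Tm^b)^{-\frac\alpha{d+b+2\alpha}}=a_T\,(m_T/m)^{\frac{\alpha b}{d+b+2\alpha}}. \tag{8}
$$
If $m\ge m_T$, the lower bound in (i) follows from (7). Otherwise take $n=\langle(Tm^b)^{1/(d+b+2\alpha)}\rangle\ge m$. Since $\log^d(ex)\lesssim x^{2d-b}$ for $x\ge1$, Proposition 3(b) applies. The upper bound in (i) is Proposition 1, and the saturation claim follows from (8).

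For (ii), let $T\ge2$ and write $m=T^x$ with $0\le x\le1/(d+2\alpha)$. The exponent in (i) is $\alpha(1+bx)/(d+b+2\alpha)$. As $b\uparrow2d$, it converges to its value at $b=2d$, uniformly in $x$. This gives the lower bound.

The upper bound is the second part of Proposition 2, with $\min\{\eta,1\}/2$ in place of $\eta$ and $n=\lceil(Tm^{2d})^{1/(3d+2\alpha)}\rceil\in[m,T]$. ∎

## C Proof of the labeling-budget bounds

### C.1 Proof of Theorem 4

*Upper bound in (i).* If $m\asymp m_N$, then $T=\lfloor N/m\rfloor\asymp m_N^{d+2\alpha}$. Proposition 1 gives risk $\lesssim m_N^{-\alpha}$.

*Lower bound in (i).* Use the family (6) with $n=\langle m_N\rangle$. Call $k(a)=(\lceil a_j/2\rceil)_{j\le d}$ the *index* of $a$. Under every $f_\sigma$, the index is uniform on $[n/2]^d$. Given the index $k$, the concept has probabilities $2^{-d}(1+\gamma\sigma_k\phi_k(a))$.

A random example can be simulated by a query, so it suffices to consider queries. Call a query $(j,i)$ a *hit* if $\lceil i/2\rceil=k_j(a)$. We strengthen the experiment as follows. The learner is told whether each query is a hit, and the first hit in a task reveals its whole concept. A miss has label $-1$, so the original labels can be recovered.

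Given the past, the probability of a hit and the law of the revealed index do not depend on $\sigma$. The chain rule for KL therefore receives contributions only from revealed concepts. A revealed task with index $k$ contributes
$$
\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2
$$
to $\mathrm{KL}(P_\sigma\|P_{\sigma^k})$, and nothing to the divergences for the other coordinates. If $N_{\rm rev}$ is the number of revealed tasks, then
$$
\sum_k\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le4\gamma^2\,\mathbb E_\sigma N_{\rm rev}.
$$

Given the past, each index coordinate of an unrevealed task is uniform over the values not yet excluded. If the task has received fewer than $n/4$ queries, the next query is a hit with probability at most $4/n$. At most $4N/n$ tasks receive $n/4$ queries or more. Hence $\mathbb E_\sigma N_{\rm rev}\le8N/n$, and
$$
\operatorname{avg}_{\sigma,k}\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le2^{d+5}\gamma_0^2\,Nn^{-d-1-2\alpha}\le2^{d+5}\gamma_0^2 .
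$$
Condition (4) holds for small $\gamma_0$. The risk is thus $\gtrsim n^{-\alpha}\asymp m_N^{-\alpha}$. Designs with tasks of equal length are special sequential protocols, so (i) follows.

*Part (ii).* Sufficiency was shown above. For necessity, apply Theorem 3(i) with $b=3/2$ and $T\le N/m$. This gives
$$
R_1(\lfloor N/m\rfloor,m)\gtrsim m_N^{-\alpha}\Bigl\{\Bigl(\frac{m_N}m\Bigr)^{\frac\alpha{2d+3+4\alpha}}+\Bigl(\frac m{m_N}\Bigr)^{\frac\alpha{d+2\alpha}}\Bigr\}.
$$
The expression in braces is bounded only if $m\asymp m_N$.

*Part (iii).* Put $\varepsilon=(\log N/N)^{1/(d+1+2\alpha)}$ and $m'=(\log N)/\varepsilon$, so that $N/m'=\varepsilon^{-d-2\alpha}$. Proposition 1 with $m=\lceil m'\rceil$ gives risk $\lesssim\varepsilon^\alpha$.

Conversely, if $m\ge m'$, then (7) gives risk $\gtrsim\varepsilon^\alpha$. Suppose $m<m'$, and take $n=\langle C_1/\varepsilon\rangle$ for a constant $C_1\ge1$. Then $m/n\le(\log N)/C_1$. Using $Tm\le N$,
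$$
Tn^{-2d-2\alpha}(m/n)^de^{2d\kappa m/n}
\le N^{1+2d\kappa/C_1}(\log N)^{d-1}\varepsilon^{2d+1+2\alpha}
=N^{2d\kappa/C_1}(\varepsilon\log N)^d .
$$
The right side is bounded once $C_1>2\kappa(d+1+2\alpha)$. Proposition 3(c) then gives risk $\gtrsim\varepsilon^\alpha$. ∎
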